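# Templatic Generation in Five Productions, with Lower Bounds for Two-Layer Causal and Hard-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Smolensky et al. (2024) solve their Templatic Generation Task (TGT) with a transformer program that parses the prompt into fields, using 31 productions, four loops, non-causal attention and residual-stream recurrence. We show that five causal productions suffice, with no loops, recurrence or field parse, under the task's own assumption that no symbol repeats within a question or answer. They fit in three attention layers of at most two heads.

For prompts of length $P$ and vocabularies of at least $2P$ symbols, we prove that removing a layer has polynomial cost in two settings. A causal two-layer transformer with finite-precision attention needs $\Omega(\sqrt P)$ bits of attention output per position, even on random instances of one two-slot template. In our attention model this is tight up to a logarithmic factor for polynomial vocabularies. A two-layer hard-attention transformer, even unmasked and of unlimited width, needs $\Omega((P/\log P)^{1/3})$ heads. It needs $\Omega(\sqrt P)$ heads, which is tight, if its first layer compares ordinary symbols only for equality.

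## 1 Synopsis: How Deep Is Templatic Generation?

A TGT prompt contains one question, its answer, and a second question of the same form. The model must produce the second answer. Because the symbols are meaningless, the template has to be recovered from the prompt.

Smolensky et al. (2024) solve this task in their Production System Language (PSL) and compile the program into a Discrete-Attention-only Transformer (DAT). Their program, ParGen, labels every symbol with its field in the template and then generates from those labels. They propose its steps as hypotheses about trained transformers. The value of those hypotheses depends on how much of this machinery the task forces. Box 1 suggests that it forces little.

> **Box 1. Swap without fields**
>
> *Prompt:* 𝒬 B C V D E 𝒜 D E V B C . 𝒬 F G V J K L 𝒜
>
> *Continuation:* J K L V F G .
>
> In the example answer, 𝒜 is followed by D. In the example question, D comes after V. In the new question, V is followed by J. So emit J, and keep copying: K, L.
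>
> The next symbol would be 𝒜. In the example question, 𝒜 comes after E. In the example answer, E is followed by V. So emit V.
>
> The same three lookups produce the rest of the continuation.

### 1.1 Research Questions

**(1) Questions**

- a. Does TGT require a field parse, loops, or non-causal attention?
- b. How many attention layers does it require?
- c. Which assumption of the task keeps that number bounded?

### 1.2 Preview of Answers

Let $P$ be the prompt length and $V$ the number of non-reserved vocabulary symbols. The *bandwidth* $B$ is the number of bits that one attention layer delivers to one position. Fixed-point softmax attention with $H$ heads, head dimension $d$ and $\nu$-bit precision has $B=O(Hd(\nu+\log P))$.

**(2) Results**

- a. Five causal, loop-free productions solve every TGT instance. They occupy three layers, with $B=O(\log PV)$. [Secs. 3–4]
- b. Let $V\ge 2P$. On random instances of 𝒬 $x\,\delta\,y$ 𝒜 $y$, where the delimiter $\delta$ is an ordinary symbol, every causal two-layer network has accuracy at most $O((B/\sqrt P)^{1/3})+P/V$. In the same model, $B=O(\sqrt P\log PV)$ suffices for all templates with at most $\sqrt P$ delimiter symbols. [Sec. 5]
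- c. Let $V\ge2P$. Two hard-attention layers need $\Omega((P/\log P)^{1/3})$ heads, with or without a mask. If the first layer compares these $V$ symbols only for equality, the number of heads needed is $\Theta(\sqrt P)$. [Sec. 6]
- d. If one delimiter symbol may repeat freely, no hard-attention network with boundedly many layers and heads solves the task. [Sec. 7]

So, for polynomial $V\ge2P$, the least possible depth is three, both for causal networks of polylogarithmic bandwidth and for DATs with boundedly many heads.

## 2 Related Work

### 2.1 Induction, Copying and Templates

Our program is built from induction lookups (Elhage et al., 2021; Olsson et al., 2022). Running two lookups in one layer and joining them in the next is the pointer-doubling idea that Sanford et al. (2024a) use for multi-hop induction. The new point is that TGT reduces to three such lookups.

Two layers can copy a whole string (Jelassi et al., 2024), even one with repetitions (Guo et al., 2026). Result (2b) shows that narrow causal networks need a third layer to copy from a delimiter identified in context. Chen and Zou (2024) give a three-layer construction for a different task, classification by template, and note that it does not exclude two layers. Yang et al. (2025) find a three-stage symbolic mechanism empirically, for rules such as ABA.

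### 2.2 Lower Bounds

Small one-layer transformers cannot perform induction (Sanford et al., 2024b), or indexing when the index comes first (Kozachinskiy et al., 2026). The closest work to Sec. 5 is that of Chen, Peng and Wu (2024). They prove a worst-case width bound of $P^{2^{-4L}}$ for $L$-layer decoders on a specially designed composition task. From them we take the idea of placing a long block before a short one.

Their communication model cannot give (2b). For any division of our prompt into contiguous blocks, it solves the problem in two rounds with logarithmic messages. One player recognizes the delimiter, and then each player reports its first symbol and whatever it knows of the delimiter's position and successor. Our proof instead subtracts a single cell's contribution from an attention sum. Its two information estimates are the familiar chain-rule argument for augmented indexing (cf. Miltersen et al., 1998; Bar-Yossef et al., 2004).

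Section 6 follows Hahn (2020) in exploiting the fact that hard heads depend on few inputs. Yang et al. (2024) prove a depth hierarchy for fixed masked hard-attention networks. Our bound allows arbitrary positional information and polynomially many heads.

## 3 Functional Level: The Crossing Rule

### 3.1 The Task

We use the definition of Smolensky et al. (2024, Sec. 4.1 and App. D), with the final period used in their dataset.

**(3) A TGT instance** has four regions: the example question and answer, and the cue question and answer.

$$
\begin{aligned}
\mathrm{XQ}&=D_0\,x_1\,D_1\cdots x_m\,D_m, &\quad \mathrm{XA}&=E_0\,x_{\varphi(1)}\,E_1\cdots x_{\varphi(k)}\,E_k,\\
\mathrm{CQ}&=D_0\,u_1\,D_1\cdots u_m\,D_m, &\quad \mathrm{CA}&=E_0\,u_{\varphi(1)}\,E_1\cdots u_{\varphi(k)}\,E_k.
\end{aligned}
$$

- a. The *constituents* $x_i,u_i$ and *delimiters* $D_i,E_j$ are nonempty strings, except that $D_m$ may be empty.
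- b. $D_0$ starts with 𝒬, $E_0$ starts with 𝒜, and $E_k$ ends with a period. These three reserved symbols occur nowhere else.
- c. No symbol occurs twice in one region.
- d. The $x$'s, the $u$'s and the delimiters use three disjoint sets of symbols. Question and answer delimiters may share non-reserved symbols in any way.
- e. The prompt is XQ XA CQ 𝒜. The continuation is the rest of CA.

### 3.2 Three Lookups

If a symbol $a$ occurs in region $R$ of the prompt, let $\mathrm{next}_R(a)$ be the prompt symbol just after that occurrence. For the last symbol of a question this is 𝒜.

**(4) The crossing rule.** Let $c$ be the latest symbol of CA, initially 𝒜. Stop if $c$ is the period.

- a. The *home* region is XA if $c$ occurs there, and CQ otherwise. The other of these two regions is *away*.
- b. Let $b=\mathrm{next}_{\rm home}(c)$.
- c. If some $a$ has $\mathrm{next}_{\rm XQ}(a)=b$ and occurs in the away region, emit $\mathrm{next}_{\rm away}(a)$. Otherwise emit $b$.

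By (3c), at most one such $a$ exists. Four cases show that the rule always emits the next symbol of CA.

**(5) Verification**

- a. *$c$ is in $E_j$ but does not end it.* Home is XA, and $b$ is the desired symbol. If $a$ exists, it occurs in both questions, so it is a delimiter symbol. Then $ab$ lies within one $D_i$, and $\mathrm{next}_{\rm CQ}(a)=b$. Either way the rule emits $b$.
- b. *$c$ ends $E_j$, with $j<k$.* Put $i=\varphi(j+1)$. Then $b$ starts $x_i$ and $a$ ends $D_{i-1}$. The rule emits the first symbol of $u_i$.
- c. *$c$ is in $u_i$ but does not end it.* Home is CQ, and $b$ is the desired symbol. It is not a value of $\mathrm{next}_{\rm XQ}$, so the rule emits it.
- d. *$c$ ends $u_i$, where $i=\varphi(j)$.* The symbol $b$ that follows $u_i$ also follows $x_i$ in the example question. So $a$ ends $x_i$, and the rule emits the first symbol of $E_j$.

## 4 Algorithmic Level: Five Productions

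A PSL production updates each cell $N$ from the leftmost cell $n$ satisfying its Condition, or from the rightmost if so marked. If no cell qualifies, nothing is written. A cell starts with its position $p$ and symbol $s$. The other registers used here start at nil, and a nil key matches no symbol.

All five productions are causal, meaning $n<N$. We declare *out* to be the system output register.

**(6) The program**

| Layer | Name | Condition | Action |
|---|---|---|---|
| 1 | C1 | `p[n] == p[N]@pos_decrement` | `s*[N] := s[n]` |
| 1 | C2 (rightmost) | `s[n] in [𝒬, 𝒜]` | `r[N] := p[n]`, `mark[N] := s[n]` |
| 2 | C3 | `s*[n] == s*[N]`, `r[n] == 1` | `t[N] := s[n]` |
| 2 | C4 | `s*[n] == s[N]`, `r[n] != 1` | `out[N] := s[n]`, `home[N] := mark[n]` |
| 3 | C5 | `t[n] == out[N]`, `r[n] != 1`, `mark[n] != home[N]` | `out[N] := s[n]` |

After C1, each cell $n\ge2$ holds a bigram $(s^*[n],s[n])$. Assign this bigram to the region containing cell $n-1$. C2 records the position and symbol of that region's opening marker. Thus $r=1$ exactly for XQ bigrams. Among the rest, *mark* is 𝒬 for CQ, and 𝒜 for XA and CA.

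Consider a bigram outside XQ that begins with $a$. C3 sets its $t$ to $\mathrm{next}_{\rm XQ}(a)$ if $a$ occurs in XQ, and leaves $t$ nil otherwise.

At the current cell, C4 selects the leftmost bigram outside XQ that begins with $c$. This is the home bigram, so C4 writes $b$ to *out* and records the home marker.

If home is XA, then C5 searches CQ for a bigram beginning with the symbol $a$ of (4c), and copies its second symbol if there is one. If home is CQ, then C5 searches XA and CA. In case (5c) nothing matches. In case (5d), $a$ belongs to an example constituent, so the only match is in XA.

Causality excludes none of these sources. They all lie in the prompt, and at the first step none is the final prompt cell, because neither $b$ nor the emitted symbol is then 𝒜. Hence the program executes (4).

The DAT passes all registers on to the next continuation cell. This is unnecessary here, and also harmless. Every working register except $t$ is overwritten. An inherited $t$ is a value of $\mathrm{next}_{\rm XQ}$ held by a CA bigram. It can therefore match only in case (5d), where the XA match lies further left.

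Finally, neither production in a layer reads or writes a register written by the other. They can run in sequence or as parallel heads. We have proved:

**(7) Five-Production Theorem.** *Program (6) generates the correct continuation of every instance of (3). It is causal and loop-free, and needs no residual-stream recurrence. It runs in five single-head layers, or in three layers of at most two heads.*

## 5 Implementational Level I: Two Causal Layers

### 5.1 The Model

**(8) Networks of bandwidth $B$**

- a. A cell's initial state is its position and symbol.
- b. A head assigns each target–source pair a *rank* and a *payload*, by arbitrary functions of the two states. Ranks lie in a finite ordered set, and payloads in a finite abelian group.
- c. The head's *summary* of a set of sources is the highest rank present, together with the sum of the payloads at that rank.
- d. A layer appends to each cell's state the summaries of all its visible sources. One summary from each head of a layer takes at most $B$ bits in total, where $B\ge1$.
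- e. The output is an arbitrary function of the last cell's final state.
- f. In a *causal* network, a cell sees only itself and earlier cells.

The functions may depend on $P$ and $V$, so embeddings, positional encodings, MLPs and normalization are unrestricted. A hard head uses the rank to select one source. In particular, (6) has bandwidth $O(\log PV)$.

A fixed-point softmax head rounds its unnormalized weight $\omega$ and value $v$ to $\nu$ bits, and accumulates them exactly. It uses one rank and the payload $(\omega,\omega v)$, taken modulo a number large enough to prevent overflow. Exact real arithmetic is not covered.

**(9) Two facts about summaries, for a fixed target state**

- a. The summaries of disjoint sets determine the summary of their union.
- b. Any set of at least two sources has a $2B$-bit *deletion record*. Together with the state of any one source, it determines the summary of all the others.

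The first fact is immediate. For the second, record for each head the ranks of two highest-ranked sources, each with the payload sum at that rank. Deleting a source below the top rank changes nothing. When deleting a source at the top rank, subtract its payload if the recorded ranks are equal, and use the second entry if they differ.

### 5.2 A Case Study: Tail

Fix $\ell\ge4$ and put $M=\ell^2$.

**(10) Random Tail prompts**

$$\underbrace{\mathcal Q\;x\;\delta\;y\;\mathcal A\;y\;.}_{X}\quad \mathcal Q\;z_1\cdots z_\ell\;\mathcal A$$

- a. Choose $\tau$ uniformly in $\{1,\dots,M\}$. Set $|x|=2\tau-1$ and $|y|=2M-\tau$.
- b. Independently choose $i$ uniformly in $\{2,\dots,\ell-1\}$, and set $z_i=\delta$.
- c. Apart from the indicated repetitions, the symbols are distinct and uniformly random.

Every such prompt has length $P=4M+\ell+5$, and its correct first output is $z_{i+1}$. Assume $V\ge2P$.

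The difficulty is one of timing. After one layer, the cell holding $z_i$ can know that it is the delimiter, but it cannot see $z_{i+1}$. Later cells can see $z_{i+1}$, but we will show that they cannot tell it is wanted.

Fix a causal two-layer network and an integer $1\le q\le\ell$. We sample (10) as follows. Draw symbols $w_1,\dots,w_{3M}$ and ordered lists $\Lambda_1,\dots,\Lambda_\ell$ of $q$ symbols each, all without replacement. Put $x\delta y=w_1\cdots w_{2M+\tau}$, so that $\delta=w_{2\tau}$. Draw independent uniform selectors $\kappa_1,\dots,\kappa_\ell\in\{1,\dots,q\}$.

In the *null* experiment, each $z_j$ is entry $\kappa_j$ of $\Lambda_j$, so the cue has no delimiter. The *real* experiment is the same except that $z_i=\delta$. It has distribution (10). A subscript $-i$ will mean that index $i$ is omitted.

### 5.3 The Other Cells Cannot Detect the Delimiter

Let $Y$ list the first-layer summaries of the sources in $X$ for the following targets: the final cell, and each cue cell $j\ne i$ holding each symbol of $\Lambda_j$. There are at most $q\ell$ targets. Define

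$$R=(i,\Lambda_{-i},Y,z_i).$$

Condition on $i$ and $\Lambda_{-i}$. Let $S$ list the summaries for the same targets over just the cells holding $w_1,\dots,w_{2M}$. Then $S$ has at most $q\ell B$ bits and does not depend on $\tau$. The remaining cells of $X$ are determined by $\tau$ and $w_{>2\tau}$. By (9a), $Y$ is a function of $(S,\tau,w_{>2\tau})$.

The chain rule for mutual information gives

$$\sum_{t=1}^{2M} I(w_t;S\mid w_{>t})\le q\ell B .$$

So the term at $t=2\tau$ has mean at most $qB/\ell$. Let $\delta'$ be a fresh draw from the law of $\delta$ given $(\tau,w_{>2\tau})$. By Pinsker's and Jensen's inequalities, replacing $\delta$ with $\delta'$ changes the law of $(S,\tau,w_{>2\tau},\delta)$ by at most $\sqrt{qB/\ell}$ in total variation.

The symbol $\delta'$ is uniform outside $\Lambda_{-i}$ and $w_{>2\tau}$, on a set of size at least $V-4M\ge V/2$. It lands in $w_{\le2\tau}$ with probability at most $4M/V$. Otherwise it is uniform outside $\Lambda_{-i}$ and all of $w$, exactly as $z_i$ is in the null experiment. Therefore

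$$d_{\rm TV}(R_{\rm real},R_{\rm null})\le\sqrt{qB/\ell}+P/V. \tag{11}$$

### 5.4 The Delimiter Cell Cannot See Its Successor

Let $h$ be the final cell's state after layer 1. Let $U$ consist of $h$ and the final cell's second-layer summary of itself and the cells $z_j$ with $j\neq i$.

By (9a), $R$ and $\kappa_{-i}$ determine the first-layer states of all these cells. Hence $U=f(R,\kappa_{-i})$, with the same function $f$ in both experiments.

The omitted sources are $X$, the cue's 𝒬, and $z_i$. By causality, their states depend only on $X$ and $z_{\le i}$. So the network's output is a function of $(X,R,\kappa_{<i},U)$.

For fixed $R$ and uniform $\kappa_{-i}$, let $G(R)$ be the best probability of guessing $\kappa_{i+1}$ from $\kappa_{<i}$ and $f(R,\kappa_{-i})$. In both experiments, $\kappa_{-i}$ is independent of $(X,R)$. A correct output identifies $\kappa_{i+1}$, so for each fixed $(X,R)$ the network supplies such a guesser. Thus

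$$\Pr_{\rm real}[\text{first output is correct}]\le \mathbb E_{\rm real}\,G(R). \tag{12}$$

### 5.5 One Record Cannot Predict Every Successor

The null prompt does not depend on $i$. Let $\Gamma$ consist of $h$ and the final cell's second-layer deletion record for itself and *all* the cells $z_j$. This takes at most $3B$ bits, and it too does not depend on $i$.

The tuple $(X,\Lambda,i,\kappa_{\le i})$ determines $R$ and the first-layer state of $z_i$. By (9b), adding $\Gamma$ determines $U$. So the guesser defining $G$ can be run from this tuple and $\Gamma$.

Without $\Gamma$, the selector $\kappa_{i+1}$ is uniform. Moreover,

$$\sum_{j=2}^{\ell-1} I(\kappa_{j+1};\Gamma\mid X,\Lambda,\kappa_{\le j})\le3B.$$

Averaging over $i$ and applying Pinsker's inequality again gives

$$\mathbb E_{\rm null}\,G(R)\le \frac1q+\sqrt{\frac{3B}{\ell-2}}. \tag{13}$$

Since $0\le G\le1$, the accuracy is at most the sum of the right sides of (11) and (13). If $B\le\ell$, take $q=\lceil(\ell/B)^{1/3}\rceil$. For larger $B$ the following bound is trivial. We obtain:

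**(14) Causal Two-Layer Theorem.** *Let $V\ge2P$. On the prompts (10), a causal two-layer network of bandwidth $B$ produces the correct first symbol with probability at most*

$$O\big((B/\sqrt P)^{1/3}\big)+P/V .$$

*In particular, accuracy $2/3$ requires $B=\Omega(\sqrt P)$.*

Only the first output is involved, so residual-stream recurrence cannot help.

### 5.6 The Square Root Is Attained

Consider instances of total length at most $T$, with at most $\Delta\le T$ distinct delimiter symbols. Write $s_j$ for the symbol at position $j$. A *fork* is a pair of positions $j<j'$, both before the current cell, with $s_j=s_{j'}$ and $s_{j+1}\ne s_{j'+1}$.

Rule (4) emits something other than $b$ exactly when a fork has $j$ in XQ, $j'$ in the away region, and $s_{j+1}=b$. It then emits $s_{j'+1}$. So it suffices to know $b$, the home region, the marker positions, and all forks with their two successors. C1, C2, C4 and a constant number of further heads supply everything except the forks.

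Only delimiter symbols and constituent-final symbols can fork. There are at most $3\Delta$ of these, each occurring at most four times. Hence there are at most $18\Delta$ forks.

Put $\rho=\lceil\sqrt T\rceil$ and divide the positions into blocks of length $\rho$, numbered from 0. In layer 1, cell $N$ reads its preceding $\rho$ symbols. It also reads the visible part of block $N\bmod\rho$, extended one position to the right.

In layer 2, assign each fork to one source:

- If cell $j'+\rho$ is visible, use the unique cell among $j'+1,\dots,j'+\rho$ whose block contains $j$. That cell has seen all four relevant symbols.
- Otherwise use cell $j+1$. It has seen $s_js_{j+1}$, and the target has seen $s_{j'}s_{j'+1}$.

In both cases the source and target states determine the forks assigned to that source.

Encode each tuple $(j,j',s_{j+1},s_{j'+1})$ as a distinct element $\xi$ of a prime field whose order is $\mathrm{poly}(T,V)$ and exceeds $18\Delta$. One head sums the vectors $(1,\xi,\dots,\xi^{18\Delta})$. By Newton's identities, this sum determines the set of forks. This proves:

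**(15) Matching Theorem.** *In model (8), two causal layers of bandwidth $O((\sqrt T+\Delta)\log TV)$ solve all TGT instances of total length at most $T$ with at most $\Delta$ delimiter symbols.*

The total length is at most $2P$, and Tail has $\Delta=4$. So the exponent in (14) cannot be improved in this model.

## 6 Implementational Level II: Two Unmasked Hard Layers

A DAT may attend forward within the prompt. That makes Tail easy, since the delimiter can read its own successor. We therefore need a second argument, which uses templates with many slots.

### 6.1 Networks and Prompts

**(16) Hard networks**

- a. Each layer has $H$ heads. A head ranks all sources by an arbitrary function of the target and source states, breaks ties by position, and returns the winner's entire state. States, width and readout are unrestricted.
- b. The network is *semantics-free* if first-layer ranks depend only on the two positions, on which *named* symbols the two cells hold (if any), and on whether their symbols are equal. We require at least $2P$ unnamed, non-reserved symbols.

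Loop-free DATs are hard networks: rank matching cells first, and let the target recheck the Condition. Those written in the PSL grammar of Smolensky et al. (App. E) are semantics-free, with program constants and position numerals as the named symbols.

Let $K=2m+1$, and choose $g,g',i$ independently and uniformly from $\{1,\dots,m\}$.

**(17) Random selection prompts**

$$\mathcal Q\;f_1w_1\cdots f_Kw_K\;\mathcal A\;e\;.\;\mathcal Q\;f'_1z_1\cdots f'_Kz_K\;\mathcal A$$

- a. For $1\le j\le m+1$, put $f_{g+j}=f'_{g'+j}=\delta_j$, a fixed delimiter symbol. The remaining $f$'s and $f'$'s are, from left to right, a fixed sequence of distinct filler symbols.
- b. The sequence $w_1,\dots,w_K,e$ is a uniformly random ordering of $K+1$ fixed symbols.
- c. Each $z_j$ is drawn independently and uniformly from its own pair of symbols. All the symbol sets above are disjoint.
- d. This defines the *null* version. Put $\alpha=g+i$ and $\beta=g'+i$. The *real* version replaces $w_\alpha$ by $e$.

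Here $P=8m+10$, and fewer than $2P$ symbols are used. In the semantics-free case we choose them all unnamed. The real version is a TGT prompt whose correct first output is $z_\beta$.

Let $\tilde z$ be $z$ with $z_\beta$ switched to the other member of its pair. We will show that a two-layer network with few heads usually gives the same output on $z$ and $\tilde z$. We may assume that $P$ is large and $H\le P$.

### 6.2 What the First Layer Reads

Call the cell after the first 𝒜 the *answer cell*. Put $\lambda=\lceil3\log_2P\rceil$ in general, and $\lambda=2$ for a semantics-free network.

**(18) Two sets of indices, for each cell $N$ and each version**

- a. $W(N)$ contains, for each first-layer head, the index of its best $w$-cell. It also contains $N$'s own index if $N$ is a $w$-cell.
- b. For each first-layer head, list its $\lambda$ best candidates among the possible (index, symbol) pairs of $z$-cells other than $N$. The set $Z(N)$ contains the listed indices. It also contains $N$'s own index if $N$ is a $z$-cell.
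- c. If $N$ is a $z$-cell, take unions over both symbols that $N$ might hold.

These sets do not depend on $z$, and they satisfy $|W(N)|\le3H$ and $|Z(N)|\le3H\lambda$.

Call $z$ *typical* if every list contains a candidate that is present in $z$. A list fails with probability at most $2^{-\lambda}$, and there are at most $4PH$ lists. So in the general case $z$ is typical except with probability at most $4/P$. In the semantics-free case each list consists of both candidates at one index, so every $z$ is typical.

Call $N$ *touched* if it is the answer cell or if $\alpha\in W(N)$ in either version. An untouched cell has the same first-layer state in both versions, since its symbol and the best $w$-cell of each head are unchanged.

Call $N$ *exposed* if $\beta\in Z(N)$ in either version. If $z$ is typical, an unexposed cell has the same first-layer state on $z$ and $\tilde z$, since the first present candidate in each list is unchanged.

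Fix a version and condition on the contents of its $w$-cells. These contents are independent of $(g,g',i)$, even in the real version. For any $N$ other than the answer cell, the sets (18) now depend on at most one of $g,g'$, through $N$'s own symbol. They do not depend on $i$.

Given $g$, the index $\alpha$ is uniform on $m$ values. Given $g$ and $\alpha$, so is $\beta$. The same holds with the two questions exchanged. Hence, in each version,

$$\Pr[\alpha\in W(N)]\le\frac{3H}m,\qquad \Pr[\beta\in Z(N)]\le\frac{3H\lambda}m,\qquad \Pr[\text{both}]\le\frac{9H^2\lambda}{m^2}. \tag{19}$$

The middle bound also holds for the answer cell, whose $Z$-set depends only on $e$.

Any other cell that is both touched and exposed satisfies both conditions in a single version. Indeed, only the $w$-cell at index $\alpha$ can have different $Z$-sets in the two versions, and it has $\alpha\in W(N)$ in both. Summing (19) over cells gives:

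**(20) First-layer estimates**

- a. The expected number of touched cells is $O(H)$.
- b. Except with probability $O(H^2\lambda/P)$, the cue $z$ is typical, no touched cell is exposed, and the final cell is neither touched nor exposed.

### 6.3 What the Second Layer Selects

For each second-layer head at the final cell, define its *leader* to be the best untouched source in the null version. The null prompt and its sets (18) are independent of $i$.

*General networks.* By (20a) and Markov's inequality, there is a bound $J=O(H)$ such that at most $J$ cells are touched, except with probability $1/10$. Each leader is then among its head's $J+1$ best sources in the null prompt. These at most $H(J+1)$ cells are chosen independently of $i$. An untouched cell has the same $Z$-set in both versions. So the probability that some leader is exposed is at most

$$\frac1{10}+\frac{H(J+1)\cdot3H\lambda}{m}=\frac1{10}+O\!\left(\frac{H^3\log P}{P}\right).$$

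*Semantics-free networks.* For each head, take the best source in the null prompt other than the answer cell. This choice is independent of $i$, and in both versions its sets (18) depend only on its position. It is therefore touched or exposed with probability $O(H/P)$. If it is untouched, it is the leader. So some leader is exposed with probability $O(H^2/P)$.

The same bounds hold for the leaders under $\tilde z$, because $\tilde z$ is also uniform and independent of all the other choices.

Suppose the event in (20b) holds and no leader under $z$ or $\tilde z$ is exposed. The final cell then has the same first-layer state in all four prompts. Fix a second-layer head. Each of its two leaders has the same state on $z$ and $\tilde z$, so their relative rank is the same on both. They must therefore be the same cell.

In the real version, this head selects the best among that leader and the touched cells. None of their states changes when $z_\beta$ is switched. So the output is unchanged, although the correct output changes.

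Switching $z_\beta$ preserves the distribution. The error probability is therefore at least $2/5-O(H^3\log P/P)$ in general, and at least $1/2-O(H^2/P)$ for semantics-free networks. This establishes:

**(21) Hard-Attention Theorem.** *A two-layer hard network with first-symbol accuracy at least $2/3$ on the real prompts (17) has $\Omega((P/\log P)^{1/3})$ heads per layer. If it is semantics-free, it has $\Omega(\sqrt P)$ heads per layer.*

The second bound is tight for (16). With $\lceil\sqrt P\rceil$ purely positional heads, the first $\lceil\sqrt P\rceil$ cells can read one block each, and the final cell can then collect the entire prompt.

Taking $H=1$ shows that a loop-free PSL program solving TGT at all lengths and vocabulary sizes has at least three productions.

## 7 The Limit of the Shortcut: Repeated Delimiters

Smolensky et al. regard (3c) as provisional. A short reduction shows that bounded depth depends on it.

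We use two published results. A family of unique-hard-attention networks over a fixed alphabet, with boundedly many layers and heads and arbitrary position encodings and local functions, recognizes only languages in $\mathsf{AC}^0$ (Hao et al., 2022). Parity is not in $\mathsf{AC}^0$ (Furst et al., 1984).

Allow a comma delimiter to repeat. Given bits $b_1,\dots,b_k$, form the example question from 𝒬 followed by:

- $k$ two-symbol blocks, the $j$th ending in a comma exactly when $b_j=1$;
- a filler, a comma, the symbol $e$, and another comma;
- $k$ two-symbol blocks, the $j$th ending in a comma exactly when $b_j=0$;
- a final filler.

All unspecified symbols are distinct and determined by position. The question always has $k+3$ constituents, and $e$ is number $2+\sum_j b_j$.

Use the example answer "𝒜 $e$ ." and a fixed cue of $k+3$ comma-separated symbols. The correct first output determines the parity of the bits. Each prompt symbol depends on its position and at most one bit, so the first result applies. Thus:

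**(22) Repetition Corollary.** *If one delimiter symbol may repeat without bound, and the vocabulary grows with $P$, no family of hard networks with boundedly many layers and heads solves the task.*

## 8 Discussion and Future Work

### 8.1 What the Task Tests

Program (6) marks regions, but it has no register identifying a symbol's constituent. It is nonetheless correct for every vocabulary, constituent length and constituent count. Perfect generalization on TGT is therefore not, by itself, evidence for the field representations hypothesized by Smolensky et al. (Sec. 9.2). The crossing rule is a competing hypothesis: at a boundary, a model should match bigrams through a shared neighbouring symbol. Our results concern what networks can compute, and do not say which mechanism training finds.

Repeated delimiters give a more demanding test. By (22), a fixed PSL program that answers such prompts directly must use a loop.

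### 8.2 Open Questions

**(23) Remaining gaps**

- a. Is the least number of single-head productions three, four or five?
- b. In (14), the delimiter is an ordinary symbol, as the formal task allows. The released dataset draws delimiters from punctuation. Theorem (21) covers known delimiters for hard attention. What is the corresponding two-layer bound for softmax attention?
- c. Does the $\sqrt P$ head bound hold for all hard networks?
- d. Can two narrow *unmasked softmax* layers solve TGT? Neither lower bound here covers that case.
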